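\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\newt}{\mathrm{Newt}}
\newcommand{\conv}{\mathrm{Conv}}
\newcommand{\vol}{\mathrm{Vol}}

\title[Local minima of multiaffine programs]{Multiaffine programs can have
factorially many local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we ask how many of the $!(n+1)$ critical points of a multiaffine
program in $n$ variables can be local minima. We show that there can be
factorially many, even when the constraint is linear. An explicit lifting
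produces $\lfloor n/2\rfloor!\,\lfloor (n-1)/2\rfloor!$ local minima, and a
refined construction produces more than $0.79^n\,n!$ for large $n$. For
constraints of degree $o(n)$ we prove that the refined construction is optimal
up to a subexponential factor. The maximum is then $(\kappa+o(1))^n\,n!$, where
$\kappa$ is the least constant such that every real polynomial of degree $d$ in
$r$ variables has at most $(\kappa d)^r$ strict local minima.
\end{abstract}

\maketitle

\section{Introduction}

A polynomial is \emph{multiaffine} if it has degree at most one in each
variable. A \emph{multiaffine program} is a problem
\begin{equation}
\min_{x\in\R^n}\ g(x)\quad\text{subject to}\quad f(x)=0 \tag{MA}\label{eq:MA}
\end{equation}
in which $f,g\in\R[x_1,\dots,x_n]$ are multiaffine. We write $\newt(p)$ for the
Newton polytope of $p$, $\vol$ for Euclidean volume, and $\Delta_r$ for the
simplex $\conv\{0,e_1,\dots,e_r\}$.

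Multiaffine objectives arise as continuous extensions of set functions and in
extremal graph theory \cite{MS}. Being affine in each variable, they have no
strict local minimum on $\R^n$. On the cube $[0,1]^n$ their strict local minima
are pairwise nonadjacent vertices, so there are at most $2^{n-1}$ of them.

A standard measure of the complexity of a polynomial program is its
\emph{algebraic degree}, the number of complex solutions of its Lagrange system
\cite{NR,LMR2}. Lindberg, Monin and Rose \cite{LMR} showed that a generic
program \eqref{eq:MA} has algebraic degree $!(n+1)\approx (n+1)!/e$, the number
of derangements of $n+1$ objects. An optimal homotopy algorithm tracks this many
paths, although only the paths ending at local minima matter for optimization.
We therefore ask: \emph{how many strict local minima can \eqref{eq:MA} have?}

We have not found this question in the literature. The closest work is that of
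Basu and Perrucci \cite{BP}, who proved that the feasible set of \eqref{eq:MA}
has at most $2^{n-1}$ connected components. Their Example~2.2 rewrites
$\sum_i x_i^2(x_i-1)^2$ as a multiaffine polynomial modulo two multiaffine
constraints, which gives a program with $\binom nk$ minimizers. All these counts
are exponential in $n$, and they suggest that local minima are very rare among
the critical points. For unrestricted polynomials of large degree, real critical
points and connected components have been studied by patchworking
\cite{Viro,IS,Bihan,Demory}.

We show that the answer is factorial. Let $M_D(n)$ be the largest number of
strict local minima of \eqref{eq:MA} when $f$ has total degree at most $D$, and
let $M(n)=M_n(n)$. We prove that
\[
\lfloor n/2\rfloor!\,\lfloor (n-1)/2\rfloor!\ \le\ M_1(n)\ \le\ M(n)\ \le\ {!(n+1)}
\qquad (n\ge2).
\]
The left side is $n!/2^n$ up to a polynomial factor. To identify the correct
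exponential factor, let $\mu(r,d)$ be the largest number of strict local minima
of a real polynomial of degree at most $d$ on $\R^r$, and put
\begin{equation}\label{eq:kappa}
\kappa=\sup_{r,d\ge1}\frac{\mu(r,d)^{1/r}}{d}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that
\[
\lim_{n\to\infty}\Bigl(\frac{M_D(n)}{n!}\Bigr)^{1/n}=\kappa
\qquad\text{whenever } 1\le D=o(n).
\]
Here $n!$ and $d^r$ are the normalized volumes of $[0,1]^n$ and $d\Delta_r$. So,
on the exponential scale, one linear constraint lets a multiaffine objective
have as many local minima per unit of volume as an arbitrary polynomial.
Inequalities of Bihan \cite{Bihan} imply $\kappa>0.79$.

The construction links two cases that are treated separately in \cite{LMR}: the
cube, and the simplices $\conv\{0,d_1e_1,\dots,d_ne_n\}$. After a linear change
of coordinates, multiaffine polynomials degenerate to sums of univariate
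polynomials of degrees $d_k=k$. The corresponding simplex has the same volume as
the cube. This degeneration is known in another language: Fulger and Lozovanu
\cite{FL} showed that this simplex is, in suitable coordinates, the generic
infinitesimal Newton--Okounkov body of a product of curves. We use an explicit
real form of it.

Section~\ref{sec:persist} collects the facts we need about perturbing local
minima. Section~\ref{sec:sep} gives the explicit construction and
Section~\ref{sec:refined} refines it. Section~\ref{sec:volume} proves the
matching upper bound, and Section~\ref{sec:num} estimates $\kappa$.

\section{Persistence of local minima}\label{sec:persist}

A local minimum is \emph{nondegenerate} if the Hessian there is positive
definite. By the implicit function theorem, such minima persist in smooth
families. We also need two coarser notions. A nonempty compact set
$B\subset\R^r$ is a \emph{trap} of a continuous function $p$ if
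\[
\min_B p<\min_{\partial B}p,
\]
and it is a \emph{well} of $p$ if $\min_Bp<0<\min_{\partial B}p$. Both properties
survive perturbations of $p$ that are uniformly small on $B$. A small closed
ball around a strict local minimum is a trap.

\begin{lemma}\label{lem:trap}
The number $\mu(r,d)$ is both the largest number of pairwise disjoint traps and
the largest number of nondegenerate local minima of a polynomial of degree at
most $d$ on $\R^r$. Moreover, $\mu(r,d)\le(d-1)^r$.
\end{lemma}

\begin{proof}
Suppose $p$ has $N$ disjoint traps. By Sard's theorem, $\nabla p$ has regular
values $u$ arbitrarily close to $0$. For such $u$, the polynomial $p-u^Tx$ keeps
the traps and has only nondegenerate critical points. It therefore has a
nondegenerate local minimum inside each trap. B\'ezout's theorem gives
$N\le(d-1)^r$.
\end{proof}

Since $\mu(1,2)=1$, it follows that $1/2\le\kappa\le1$.

\begin{lemma}\label{lem:cheb}
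Let $p$ be a polynomial on $\R^r$ with $N$ disjoint traps. For each $k\ge1$ there
is a univariate polynomial $T$ of degree $k$ such that $p(T(x_1),\dots,T(x_r))$
has $k^rN$ disjoint traps in $\R^r_{>0}$. The same holds for wells. In
particular,
\begin{equation}\label{eq:cheb}
\mu(r,a)\ge\lfloor a/d\rfloor^r\mu(r,d).
\end{equation}
\end{lemma}

\begin{proof}
Choose $R$ so that the traps lie in $(-R,R)^r$, and let $T(x)=R\,T_k(x-2)$, where
$T_k$ is the Chebyshev polynomial. There are $k$ disjoint open subintervals of
$(1,3)$ that $T$ maps homeomorphically onto $(-R,R)$. Pull each trap or well
back to each of the $k^r$ products of these intervals.
\end{proof}

The algebraic degree bounds the number of strict local minima of every program
\eqref{eq:MA}, including minima at singular points of the feasible set.

\begin{proposition}\label{prop:derange}
We have $M(n)\le{!(n+1)}$.
\end{proposition}

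\begin{proof}
If $f$ is the zero polynomial there are no strict local minima, so assume it is
not. Let $x^1,\dots,x^N$ be strict local minima. Choose disjoint closed balls
$B_i$ centered at $x^i$ and numbers $c_i>g(x^i)$ such that $g>c_i$ on
$\{f=0\}\cap\partial B_i$. The polynomial $f$ is harmonic, so it takes both signs
in every neighborhood of $x^i$. Hence $B_i$ contains a segment on which $g<c_i$
and $f$ takes both signs.

These conditions on $\partial B_i$ and on the segments are open in the
coefficients of $(g,f)$, so they hold for some generic real pair. For that pair,
the minimum of $g$ on the nonempty set $\{f=0\}\cap B_i$ is attained in the
interior of $B_i$. As $\{f=0\}$ is smooth, this gives $N$ solutions of the
Lagrange system. By \cite[Theorem~6.1]{LMR}, a generic Lagrange system of
\eqref{eq:MA} has $!(n+1)$ complex solutions.
\end{proof}

The following example shows how a linear constraint creates several minima.

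\begin{example}
Let $f=x_1+x_2+x_3+x_4$ and
\[
g=x_1x_2x_3x_4-2x_1x_2-2x_3x_4-\tfrac12(x_1+x_2)(x_3+x_4).
\]
Parametrize $\{f=0\}$ by $x=(s+a,\,s-a,\,-s+b,\,-s-b)$. Then
\[
g=s^4-2s^2+(2-s^2)(a^2+b^2)+a^2b^2,
\]
so $\pm(1,1,-1,-1)$ are nondegenerate local minima. The quadratic part of $g$
holds the point near the line $a=b=0$, and on that line the multiaffine monomial
$x_1x_2x_3x_4$ becomes a fourth power. We will repeat this effect along a whole
flag of subspaces.
\end{example}

\section{Separable construction}\label{sec:sep}

Let $n\ge2$. For $l\ge1$ define the linear form
\[
z_l=\sum_{i=1}^n i^{\,l-1}x_i .
\]
The forms $z_1,\dots,z_n$ are coordinates on $\R^n$, since their matrix is a
Vandermonde matrix, and $z_1=x_1+\dots+x_n$. Put $h_{0,k}=1$, and for
$1\le j\le k\le n$ define the multiaffine polynomial
\[
h_{j,k}=(-1)^{j(j-1)/2}\sum_{\substack{S\subseteq[n]\\ |S|=j}}\
\prod_{\substack{a,b\in S\\ a<b}}(b-a)^2\ \prod_{i\in S} i^{\,k-j}x_i .
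\]
We use the lifting $w(l)=(2n-l)^2$. For $t>0$ it defines coordinates $y$ by
\begin{equation}\label{eq:lift}
z_l=t^{w(l)}y_l\qquad(1\le l\le n).
\end{equation}

\begin{lemma}\label{lem:hankel}
In the coordinates \eqref{eq:lift}, $t^{-jw(k)}h_{j,k}$ is a polynomial in
$(y,t)$ whose value at $t=0$ is $y_k^j$.
\end{lemma}

\begin{proof}
Assume $j\ge1$ and let $A$ be the $j\times n$ matrix with $A_{pi}=i^{\,p-1}$. The
$(p,q)$ entry of $A\,\mathrm{diag}(i^{\,k-j}x_i)\,A^T$ is $z_{k-j+p+q-1}$. The
Cauchy--Binet formula gives
\[
h_{j,k}=(-1)^{j(j-1)/2}\det\bigl(z_{k-j+p+q-1}\bigr)_{p,q=1}^j ,
\]
which is Heine's formula for Hankel determinants \cite[Chapter~II]{Szego}. The
antidiagonal contributes $z_k^j=t^{jw(k)}y_k^j$ to $h_{j,k}$. Every other term is
$\pm z_{l_1}\cdots z_{l_j}$, where the indices lie in $\{1,\dots,2n-1\}$, have sum
$jk$, and are not all equal.

Each $z_l$ with $l\le2n-1$ is divisible by $t^{w(l)}$. For $l>n$ this holds
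because $z_l$ is a linear combination of $z_1,\dots,z_n$ and $w$ decreases on
$[1,2n]$. Since $w$ is strictly convex, $w(l_1)+\dots+w(l_j)>jw(k)$. So every
other term is divisible by $t^{jw(k)+1}$.
\end{proof}

For $2\le k\le n$ define numbers $c_{j,k}$ by
\[
\varphi_k(u)=\prod_{i=1}^{\lfloor k/2\rfloor}(u-i)^2=\sum_{j=0}^kc_{j,k}u^j,
\]
and consider the multiaffine polynomial
\[
g_t=\sum_{k=2}^n\sum_{j=0}^kc_{j,k}\,t^{-jw(k)}\,h_{j,k}.
\]

\begin{theorem}\label{thm:sep}
For all sufficiently small $t>0$, each of the multiaffine programs
\begin{align}
&\min\ g_t\quad\text{subject to}\quad z_1=0,\label{eq:lincon}\\
&\min\ z_1\quad\text{subject to}\quad g_t-t^{-w(1)}z_1=0\label{eq:linobj}
\end{align}
has at least $\lfloor n/2\rfloor!\,\lfloor (n-1)/2\rfloor!$ nondegenerate local
minima.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hankel}, $g_t=G(y;t)$ for a polynomial $G$ with
\[
G(y;0)=\varphi_2(y_2)+\dots+\varphi_n(y_n).
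\]
As a function of $(y_2,\dots,y_n)$, this sum has a nondegenerate minimum at each
integer point $y^*$ with $1\le y^*_k\le\lfloor k/2\rfloor$. The number of these
points is
\[
\prod_{k=2}^n\lfloor k/2\rfloor=\lfloor n/2\rfloor!\,\lfloor (n-1)/2\rfloor!.
\]
They persist as minima of $G(0,y_2,\dots,y_n;t)$ for small $t$, which settles
\eqref{eq:lincon}.

In \eqref{eq:linobj} the objective is a positive multiple of $y_1$ and the
constraint is $G(y;t)-y_1=0$. At $t=0$ the derivative of the constraint in $y_1$
is $-1$. Near $y=(0,y^*)$ and $t=0$, the feasible set is therefore a smooth graph
$y_1=\psi(y_2,\dots,y_n;t)$ with $\psi(\,\cdot\,;0)=\sum_k\varphi_k(y_k)$. The
minima persist as before.
\end{proof}

\section{Refined construction}\label{sec:refined}

In Theorem~\ref{thm:sep} each variable has its own univariate polynomial, and
this costs a factor of two per variable. We now allow blocks of variables. The
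following lemma replaces Lemma~\ref{lem:hankel}. It is a form of Chung--Yao
interpolation \cite{CY}, and we include a direct proof.

\begin{lemma}\label{lem:straight}
Let $2\le k\le n$. Every polynomial of degree at most $k$ on $\R^n$ agrees with a
multiaffine polynomial on the subspace $V=\{z_1=\dots=z_{k-1}=0\}$.
\end{lemma}

\begin{proof}
Let $x^\alpha$ be a monomial of degree at most $k$ with $\alpha_i\ge2$ for some
$i$. Its support $S$ has at most $k-1$ elements. Choose a univariate polynomial
$q$ of degree at most $k-2$ with $q(i)=1$ and $q(j)=0$ for
$j\in S\setminus\{i\}$. The form $\sum_jq(j)x_j$ is a linear combination of
$z_1,\dots,z_{k-1}$, so
\[
x_i=-\sum_{j\notin S}q(j)\,x_j\qquad\text{on }V.
\]
Substitute this for one factor $x_i$ of $x^\alpha$. The result is a combination
of monomials of the same degree and strictly larger support. After finitely many
such steps only squarefree monomials remain.
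\end{proof}

\begin{theorem}\label{thm:blocks}
Let $2=a_1<a_2<\dots<a_{s+1}=n+1$ be integers. There is a multiaffine polynomial
whose restriction to $\{z_1=0\}$ has at least
\[
\prod_{j=1}^s\mu(a_{j+1}-a_j,\ a_j)
\]
nondegenerate local minima.
\end{theorem}

\begin{proof}
Write $\mu_j=\mu(a_{j+1}-a_j,a_j)$ and $V_j=\{z_1=\dots=z_{a_j-1}=0\}$, so that
$V_1=\{z_1=0\}$ and $V_{s+1}=\{0\}$. By descending induction on $j$ we find a
multiaffine $G_j$ whose restriction to $V_j$ has at least $\mu_j\cdots\mu_s$
nondegenerate local minima. We start with $G_{s+1}=0$, counting the point
$V_{s+1}$ as one minimum.

Suppose $G_{j+1}$ is given. On $V_j$ use the coordinates
\[
u=(z_{a_j},\dots,z_{a_{j+1}-1}),\qquad v=(z_{a_{j+1}},\dots,z_n),
\]
in which $V_{j+1}=\{u=0\}$. By Lemma~\ref{lem:trap} there is a polynomial
$\varphi(u)$ of degree at most $a_j$ with $\mu_j$ nondegenerate local minima. By
Lemma~\ref{lem:straight}, for each $t>0$ some multiaffine polynomial $F_t$ agrees
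with $\varphi(u/t)$ on $V_j$. After the substitution $u=ty$, the restriction of
$F_t+G_{j+1}$ to $V_j$ is
\[
\varphi(y)+G_{j+1}(ty,v).
\]
This is a polynomial in $(y,v,t)$. At $t=0$ it is a sum of functions of disjoint
sets of variables, with at least $\mu_j\cdots\mu_s$ nondegenerate local minima.
These persist, so we may take $G_j=F_t+G_{j+1}$ with $t>0$ small.
\end{proof}

\begin{corollary}\label{cor:lower}
We have $\liminf_{n\to\infty}(M_1(n)/n!)^{1/n}\ge\kappa$, and the constraint
$z_1=0$ suffices for this bound.
\end{corollary}

\begin{proof}
Fix $0<c<\kappa$ and choose $r,d$ with $\mu(r,d)>(cd)^r$. By \eqref{eq:cheb}
there is an integer $a_0\ge2$ such that $\mu(r,a)\ge c^r(a+r)^r$ for all
$a\ge a_0$. For large $n$, choose $b$ with $a_0\le b<a_0+r$ such that $r$ divides
$n+1-b$. Apply Theorem~\ref{thm:blocks} to the sequence
\[
2,\ 3,\ \dots,\ b,\ b+r,\ b+2r,\ \dots,\ n+1.
\]
Each block that starts before $b$ contributes a factor of at least one. A block
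that starts at $a\ge b$ contributes at least $c^r\,a(a+1)\cdots(a+r-1)$. Hence
\[
M_1(n)\ge c^{\,n+1-b}\,\frac{n!}{(b-1)!}.
\]
Since $b$ is bounded, the limit inferior is at least $c$.
\end{proof}

\section{Volume bound}\label{sec:volume}

To show that Corollary~\ref{cor:lower} is sharp, we bound the number of traps of
a polynomial by the volume of its Newton polytope. We first count wells, because
wells can be glued. The next two statements follow Viro's patchworking
\cite{Viro} and its asymptotic use by Bihan \cite{Bihan}.

All polytopes in this section are full-dimensional, and their vertices need not
be integral. For a polytope $Q\subset\R^r$, let $W(Q)$ be the largest number of
disjoint wells in $\R^r_{>0}$ of a real Laurent polynomial whose exponents lie in
the interior of $Q$. The function $W$ is monotone. It is invariant under integer
translations, since multiplication by a monomial preserves wells. It is finite,
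since Lemma~\ref{lem:trap} gives
\begin{equation}\label{eq:Wsimplex}
W(d\Delta_r)\le\mu(r,d)\le(\kappa d)^r .
\end{equation}

\begin{lemma}\label{lem:glue}
If a hyperplane cuts $Q$ into polytopes $Q'$ and $Q''$, then
$W(Q)\ge W(Q')+W(Q'')$.
\end{lemma}

\begin{proof}
Let $\ell(\alpha)=\ell_0+u^T\alpha$ be negative on the interior of $Q'$ and
positive on the interior of $Q''$. Let $p'=\sum a_\alpha x^\alpha$ and
$p''=\sum b_\beta x^\beta$ realize $W(Q')$ and $W(Q'')$. For $t>0$ put
\[
p_t=p'+\sum b_\beta\,t^{\ell(\beta)}x^\beta,\qquad
\tau_t(x)=(t^{-u_1}x_1,\dots,t^{-u_r}x_r).
\]
Then $t^{-\ell_0}\,p_t\circ\tau_t=p''+\sum a_\alpha t^{-\ell(\alpha)}x^\alpha$. As
$t\to0$ we have $p_t\to p'$ and $t^{-\ell_0}p_t\circ\tau_t\to p''$, uniformly on
compact subsets of $\R^r_{>0}$. So for small $t$, the chosen wells of $p'$ and the
images under $\tau_t$ of the chosen wells of $p''$ are all wells of $p_t$. The two
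families are disjoint for small $t$ because $u\ne0$.
\end{proof}

\begin{proposition}\label{prop:volume}
There is a constant $\gamma_r\le\kappa^r\,r!$ such that every polytope
$Q\subset\R^r$ satisfies
\[
\lim_{k\to\infty}\frac{W(kQ)}{k^r}=\gamma_r\vol(Q),
\]
where $k$ runs over the positive integers.
\end{proposition}

\begin{proof}
Let $\gamma_r=\sup_{j}W([0,j]^r)/j^r$, taken over positive integers $j$. This is
finite by \eqref{eq:Wsimplex}, since $[0,j]^r\subseteq rj\Delta_r$. Fix $j$ and
cut $kQ$ successively along the hyperplanes $\alpha_i\in j\Z$. Among the pieces
are $(1+o(1))(k/j)^r\vol(Q)$ integer translates of $[0,j]^r$. Applying
Lemma~\ref{lem:glue} and then taking the supremum over $j$ gives
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}W(kQ)/k^r\ge\gamma_r\vol(Q).
\end{equation}

For the reverse inequality, let $C\supseteq Q$ be an integer translate of a cube
$[0,j]^r$. Successive cuts along the facet hyperplanes of $Q$ divide $C$ into $Q$
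and polytopes $Q_1,\dots,Q_m$. By Lemma~\ref{lem:glue},
\[
W(kQ)+\sum_{i=1}^mW(kQ_i)\le W(kC)\le\gamma_r\,k^r\vol(C).
\]
Applying \eqref{eq:liminf} to each $Q_i$ gives
$\limsup_kW(kQ)/k^r\le\gamma_r\vol(Q)$. Finally, the case $Q=\Delta_r$ and
\eqref{eq:Wsimplex} show that $\gamma_r/r!\le\kappa^r$.
\end{proof}

Wells must all straddle the level zero, while local minima can have unrelated
values. We remove this difference with the tensor power trick. Call a polytope
$P\subset\R^r_{\ge0}$ \emph{down-closed} if $\alpha\in P$ and
$0\le\beta\le\alpha$ coordinatewise imply $\beta\in P$.

\begin{theorem}\label{thm:volume}
Let $P\subset\R^r_{\ge0}$ be a down-closed polytope. A real polynomial $p$ with
$\newt(p)\subseteq P$ has at most $\kappa^r\,r!\,\vol(P)$ pairwise disjoint traps
in $\R^r$.
\end{theorem}

\begin{proof}
Let $B_1,\dots,B_N$ be disjoint traps. Put $m_i=\min_{B_i}p$ and choose $\eta>0$
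with $p\ge m_i+2\eta$ on $\partial B_i$ for all $i$. For $s\ge1$ consider the
polynomial
\[
\Phi(x^1,\dots,x^s)=p(x^1)+\dots+p(x^s)
\]
on $\R^{rs}$. Its minimum on $B_{i_1}\times\dots\times B_{i_s}$ is
$m_{i_1}+\dots+m_{i_s}$, and its values on the boundary of this product are
larger by at least $2\eta$. The minimum depends only on how often each index
occurs, so it takes at most $(s+1)^N$ values on the $N^s$ products. Hence for
some $c$ the polynomial $\Phi-c-\eta$ has at least $N^s/(s+1)^N$ disjoint wells.

For $\alpha\in\R^r_{\ge0}$ let $\|\alpha\|=\min\{\lambda\ge0:\alpha\in\lambda P\}$.
The exponents of $\Phi-c-\eta$ lie in the down-closed polytope
\[
P_s=\{(\alpha^1,\dots,\alpha^s)\in\R^{rs}_{\ge0}:
\|\alpha^1\|+\dots+\|\alpha^s\|\le1\}.
\]
We have
\[
\int_{\R^r_{\ge0}}e^{-\|\alpha\|}\,d\alpha
=\int_0^\infty e^{-\lambda}\vol(\lambda P)\,d\lambda=r!\,\vol(P).
\]
The same identity for $P_s$, together with Fubini's theorem, gives
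\[
(rs)!\,\vol(P_s)=(r!\,\vol(P))^s .
\]

Apply Lemma~\ref{lem:cheb} to $\Phi-c-\eta$. Since $P_s$ is down-closed, we
obtain for each $k$ a polynomial $\Phi_{s,k}$ with exponents in $kP_s$ and at
least $k^{rs}N^s/(s+1)^N$ disjoint wells in $\R^{rs}_{>0}$. This number is at most
$W(kQ)$ for every polytope $Q$ containing $P_s$ in its interior. Use
Proposition~\ref{prop:volume} and then let $Q$ shrink to $P_s$. This yields
\[
\frac{N^s}{(s+1)^N}\le\kappa^{rs}\,(r!\,\vol(P))^s .
\]
Take $s$-th roots and let $s\to\infty$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For all $n,D\ge1$,
\[
M_D(n)\le e^{2\sqrt{Dn}}\,\kappa^n\,n!.
\]
If $D=D(n)\ge1$ and $D/n\to0$, then $(M_D(n)/n!)^{1/n}\to\kappa$.
\end{theorem}

\begin{proof}
Let $x^1,\dots,x^N$ be strict local minima of \eqref{eq:MA} with $\deg f\le D$.
Choose disjoint closed balls $B_i$ centered at $x^i$ such that $g>g(x^i)$ on
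$\{f=0\}\cap\partial B_i$. Then $f$ has no zero on the compact set
$\{x\in\partial B_i:g(x)\le g(x^i)\}$. So for large $K$ the polynomial $p=g+Kf^2$
exceeds $p(x^i)=g(x^i)$ on $\partial B_i$, and every $B_i$ is a trap of $p$.

Each exponent of $p$ lies in $\{0,1,2\}^n$ and has at most $D$ entries equal
to $2$. Hence $\newt(p)$ lies in the down-closed polytope
\[
P=\Bigl\{\alpha\in\R^n_{\ge0}:\sum_{i=1}^n\max(\alpha_i-1,0)\le D\Bigr\}.
\]
Splitting $P$ according to which coordinates exceed one, we find
\[
\vol(P)=\sum_{k=0}^n\binom nk\frac{D^k}{k!}
\le\sum_{k\ge0}\frac{(Dn)^k}{(k!)^2}
\le\Bigl(\sum_{k\ge0}\frac{(Dn)^{k/2}}{k!}\Bigr)^2=e^{2\sqrt{Dn}}.
\]
Theorem~\ref{thm:volume} now gives the upper bound. The limit follows from this
bound, the inequality $M_D(n)\ge M_1(n)$ and Corollary~\ref{cor:lower}.
\end{proof}

The upper bound also holds for any number of multiaffine constraints $f_j$ of
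degree at most $D$: replace $f^2$ by $\sum_jf_j^2$ in the proof. The theorem also
gives the growth rate on the probability simplex.

\begin{corollary}
The largest number of strict local minima of a multiaffine polynomial on
$\{x\in\R^n_{\ge0}:x_1+\dots+x_n=1\}$ is $(\kappa+o(1))^n\,n!$.
\end{corollary}

\begin{proof}
The change of variables $x\mapsto(1/n,\dots,1/n)+\varepsilon x$ preserves
multiaffine polynomials. For small $\varepsilon>0$ it moves the minima from
Corollary~\ref{cor:lower} into the relative interior of the simplex. Conversely,
a strict local minimum with exactly $k$ nonzero coordinates is a strict local
minimum on the affine span of its face. So the total is at most
\[
\sum_{k=1}^n\binom nkM_1(k)
\le e^{2\sqrt n}\,\kappa^n\,n!\sum_{k=1}^n\frac{\kappa^{k-n}}{(n-k)!}
\le e^{2\sqrt n+1/\kappa}\,\kappa^n\,n!.\qedhere
\]
\end{proof}

\section{Numerical bounds}\label{sec:num}

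Table~\ref{tab:small} lists the bounds of Theorem~\ref{thm:sep} and
Proposition~\ref{prop:derange} for small $n$. Already for $n=8$, a multiaffine
polynomial can have more strict local minima on a hyperplane than is possible on
the cube.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c|c}
$n$&4&6&8&10&12\\ \hline
$2^{n-1}$&8&32&128&512&2048\\
Theorem~\ref{thm:sep}&2&12&144&2880&86400\\
$!(n+1)$&44&1854&133496&14684570&2290792932
\end{tabular}
\caption{The bound for the cube, and lower and upper bounds for $M(n)$.}
\label{tab:small}
\end{table}

For large $n$ we estimate $\kappa$ using known results on Hilbert's sixteenth
problem.

\begin{theorem}[{Bihan \cite[Proposition~3.1, Theorems~3.1 and~3.2]{Bihan}}]
\label{thm:bihan}
For each $r\ge1$ there are constants $\zeta_r$ and $\delta_r$ with the following
properties. The largest number of connected components of the real part of a
nonsingular real hypersurface of degree $d$ in $\mathbb P^r$ is
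$(\zeta_r+o(1))d^r$. For real double covers of $\mathbb P^r$ branched along such
a hypersurface of degree $2k$, it is $(\delta_r+o(1))k^r$. For $r\ge2$,
\[
\zeta_r\ge\frac1{2^r-2}\sum_{l=1}^{r-1}\zeta_l\,\delta_{r-l},\qquad
\delta_r\ge\zeta_r+\sum_{l=1}^{r-1}\zeta_l\,\delta_{r-l}.
\]
\end{theorem}

\begin{proposition}\label{prop:zeta}
We have $\kappa=\limsup_{r\to\infty}\zeta_r^{1/r}$.
\end{proposition}

\begin{proof}
Fix $r\ge2$, and let $p$ be an affine equation of a nonsingular hypersurface of
degree $d$ with $b$ real components. By Milnor's bound \cite{Milnor}, only
$O(d^{r-1})$ of them meet the hyperplane at infinity. By the Jordan--Brouwer
theorem, each of the others is the outer boundary of its own bounded component
of $\{p\ne0\}\subset\R^r$. After possibly changing its sign, $p$ is negative on
at least half of these regions. The intersection of such a region with
$\{p\le-\varepsilon\}$ is a trap for small $\varepsilon>0$. Thus
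$\mu(r,d)\ge b/2-O(d^{r-1})$, and so $\zeta_r\le2\kappa^r$.

Conversely, follow the proof of Theorem~\ref{thm:volume} with $P=d\Delta_r$ and
$N=\mu(r,d)$. Perturb $\Phi_{s,k}$ so that it defines a nonsingular projective
hypersurface of degree $kd$. Each of its wells contains a zero and has none on
its boundary, so it contains a whole component. Letting $k\to\infty$ gives
$\zeta_{rs}\ge(N/d^r)^s/(s+1)^N$. Now take $(rs)$-th roots, let $s\to\infty$, and
take the supremum over $r$ and $d$.
\end{proof}

The initial values are $\zeta_1=\delta_1=1$, Harnack's $\zeta_2=1/2$ and
Itenberg's $\delta_2\ge27/16$; see \cite{Bihan}. Bihan's inequalities then give
Table~\ref{tab:bihan}.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c|c|c|c}
$r$&1&2&3&4&5&6&7\\ \hline
$\zeta_r\ge$&1&0.5&0.364&0.268&0.206&0.161&0.127\\
$\delta_r\ge$&1&1.6875&2.552&4.029&6.395&10.160&16.149
\end{tabular}
\caption{Lower bounds from Theorem~\ref{thm:bihan}, rounded down at the end.}
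\label{tab:bihan}
\end{table}

\begin{corollary}\label{cor:num}
For all sufficiently large $n$ we have $M_1(n)>0.79^n\,n!$.
\end{corollary}

\begin{proof}
Table~\ref{tab:bihan} gives $\sum_{l=1}^7\zeta_l\,(1.58)^{-l}>1.004$. Hence
$\sum_{l=1}^7\zeta_l\,\rho^{-l}\ge1$ for some $\rho>1.58$. For $r\ge8$ we have
$\delta_r\ge\sum_{l=1}^7\zeta_l\,\delta_{r-l}$, so by induction
$\delta_r\ge c\rho^r$ for some $c>0$ and all $r$. Then
$\zeta_r\ge2^{-r}\delta_{r-1}\ge(c/\rho)(\rho/2)^r$. By
Proposition~\ref{prop:zeta}, $\kappa\ge\rho/2>0.79$. Now apply
Corollary~\ref{cor:lower}.
\end{proof}

\section{Conclusion}

We have shown that a multiaffine program can have $n!\,e^{-O(n)}$ nondegenerate
local minima, even if its constraint or its objective is linear. For large $n$,
the algebraic degree $!(n+1)$ exceeds $M(n)$ by a factor of less than $1.27^n$.
An optimal homotopy algorithm therefore tracks $M(n)^{1+o(1)}$ paths, while any
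method that lists all strict local minima must return $M(n)$ points in the worst
case.

For constraints of degree $o(n)$ we identified the exponential rate of
$M_D(n)/n!$ with the constant $\kappa$ for unconstrained polynomials. Two
questions remain open. The first is the value of $\kappa$, which lies in
$(0.79,1]$; by Proposition~\ref{prop:zeta}, finding it is an asymptotic form of
Hilbert's sixteenth problem. The second is whether constraints of degree
proportional to $n$ can raise the rate. For unrestricted multiaffine constraints
we have shown only that all limit points of $(M(n)/n!)^{1/n}$ lie in
$[\kappa,1]$.

\end{document}
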